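# A sharp order barrier for diagonalizable tensor-product divergence-free Galerkin methods for the curl-curl equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurate a divergence-free Galerkin method for the curl-curl problem can be if its linear system is to be solved exactly by matrix diagonalisation. We consider exactly integrated schemes on the square and the cube, built by tensor products from an arbitrary $n$-dimensional subspace of $H^2\cap H_0^1(-1,1)$. The spectral method of Qin, Sheng and Yang is the polynomial case. We prove that if a one-dimensional change of basis decouples the system into groups of at most $b$ modes, then the $H(\mathrm{curl})$-error for one fixed polynomial solution is at least $c_b\,n^{-3b-5/2}$. For the coercive problem, we construct spaces that attain this order for all solutions smooth up to the boundary. Thus the highest order of a fully diagonalizable scheme in this class is exactly $11/2$. Geometric convergence for all analytic solutions forces $b\ge cn$. We also show that the dimensions $(n-2)^2$ and $2(n-2)^3$, found by Qin, Sheng and Yang for the unit eigenspaces of their preconditioned systems, cannot be increased by a change of trial space unless the order drops to $5/2$ or less. For the two-dimensional Stokes problem with the no-slip condition, bounded $b$ rules out convergence, even for a polynomial solution.

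**Key words.** curl-curl problem, divergence-free Galerkin method, matrix diagonalisation, order barrier, spectral accuracy

**AMS subject classifications.** 65N35, 65N15, 65N22, 41A25

## 1. Introduction

Implicit time stepping for a magnetic field leads, at every step, to the problem

$$
\begin{aligned}
&\nabla\times\nabla\times\boldsymbol u+\kappa\boldsymbol u=\boldsymbol f,\quad \nabla\cdot\boldsymbol u=0 &&\text{in }\Omega,\\
&\boldsymbol\nu\cdot\boldsymbol u=0,\quad \boldsymbol\nu\times(\nabla\times\boldsymbol u)=0 &&\text{on }\partial\Omega,
\end{aligned}\tag{1.1}
$$

where $\kappa$ is a constant and $\boldsymbol\nu$ is the outward normal. We take $\Omega=\Lambda^d$, with $\Lambda=(-1,1)$ and $d=2,3$. On such a domain one would like a scheme that is pointwise divergence-free, spectrally accurate, and solvable by a few one-dimensional transforms.

For Poisson's equation, the last two wishes are compatible. A tensor-product Galerkin system involves only two one-dimensional Gram matrices, and these can always be diagonalised together [3, 7, 11]. A divergence-free discretisation of (1.1) involves three, coming from the basis functions and from their first and second derivatives.

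Qin, Sheng and Yang [10] studied this situation for polynomials of degree $N$. They remarked that exact diagonalisation seems impossible, and showed that it fails only by a matrix of rank two. Discarding that matrix gives a preconditioner for which the eigenvalue $1$ has an eigenspace of dimension $(N-3)^2$ in two dimensions and $2(N-3)^3$ in three. The same obstacle is familiar for biharmonic problems, where it is met by low-rank corrections [1, 11] or by inexact separable solvers [12]. One can also change the trial space. Sine series diagonalise all three matrices, and spline spaces with additional boundary conditions have closed-form discrete eigenvectors [4]. Such spaces are known to lose accuracy for general smooth solutions [8]. These observations all concern particular spaces, and we know of no result that excludes a better choice.

The contributions of this paper are threefold. They concern exactly integrated Galerkin schemes generated by an arbitrary space $V\subset H^2(\Lambda)\cap H_0^1(\Lambda)$ of dimension $n$. Firstly, we prove an order barrier. If the system decouples into groups of at most $b$ one-dimensional modes, the order in $H(\mathrm{curl})$ is at most $3b+5/2$ (Theorem 2.5). For $\kappa>0$, this order is attained for all smooth solutions (Theorem 2.8). Geometric convergence for all analytic solutions requires groups of size proportional to $n$ (Theorem 2.6). Secondly, the eigenspace dimensions of [10] are the largest possible among all families of spaces of order higher than $5/2$, when the preconditioner is formed as in [10] (Theorem 2.9). Thirdly, for the two-dimensional no-slip problem, a scheme with bounded $b$ does not converge at all (Theorem 4.1).

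The paper is organized as follows. Section 2 treats the square, and Section 3 carries the results over to the cube. Section 4 gives examples, including the no-slip problem. Section 5 discusses the scope of the results.

## 2. An order barrier for the 2D curl-curl problem

We begin with some facts about sine series. All function spaces are real, and $\|\cdot\|$ is the $L^2$-norm.

### 2.1. Sine expansions

Let $\mathring H^2=H^2(\Lambda)\cap H_0^1(\Lambda)$ and $T=-\mathrm d^2/\mathrm dx^2$. The functions $s_k(x)=\sin(k\pi(x+1)/2)$, $k\ge1$, form an orthonormal basis of $L^2(\Lambda)$, and $Ts_k=\mu_ks_k$ with $\mu_k=(k\pi/2)^2$. Write $\hat g(k)=(g,s_k)$. Two integrations by parts give the classical identity (cf. [5])

$$
\mu_k\hat g(k)=\widehat{Tg}(k)+\mu_k^{1/2}\big(g(-1)-(-1)^kg(1)\big),\qquad g\in H^2(\Lambda).\tag{2.1}
$$

For $v\in\mathring H^2$, it follows that $\widehat{Tv}(k)=\mu_k\hat v(k)$ and $\|v\|\le\|Tv\|$. The norm $\|Tv\|$ is equivalent to the $H^2$-norm on $\mathring H^2$. We put

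$$
\delta(h,V)=\min_{v\in V}\|T(h-v)\|,\qquad \mathcal D=\{h\in C^\infty(\bar\Lambda):h(\pm1)=h''(\pm1)=0\}.
$$

Let $g_0=1$, and define $g_j\in\mathring H^2$ by $Tg_j=g_{j-1}$. Then $g_j$ is an even polynomial of degree $2j$, it belongs to $\mathcal D$ for $j\ge2$, and

$$
\hat g_j(k)=2\mu_k^{-j-1/2}\qquad\text{for odd }k.\tag{2.2}
$$

### 2.2. The divergence-free schemes and their block size

Let $V\subset\mathring H^2$ have dimension $n\ge1$, and let $W=\mathbb R\oplus\{v':v\in V\}$. Choose a basis of $V$ with $(\psi_i',\psi_j')=\delta_{ij}$, and set

$$
M_{ij}=(\psi_i,\psi_j),\qquad S_{ij}=(\psi_i'',\psi_j'').
$$

The functions $\phi_0=2^{-1/2}$ and $\phi_i=\psi_i'$ form an orthonormal basis of $W$. With $\nabla\times\chi=(\partial_2\chi,-\partial_1\chi)$, the trial space is

$$
X_2(V)=\{\nabla\times\chi:\chi\in V\otimes V\}.
$$

Expanding the divergence in the products $\phi_i(x_1)\phi_j(x_2)$ shows that $X_2(V)$ consists of all divergence-free fields in $(V\otimes W)\times(W\otimes V)$. The scheme is to find $\boldsymbol u_V\in X_2(V)$ such that

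$$
(\nabla\times\boldsymbol u_V,\nabla\times\boldsymbol v)+\kappa(\boldsymbol u_V,\boldsymbol v)=(\boldsymbol f,\boldsymbol v)\qquad\forall\boldsymbol v\in X_2(V).\tag{2.3}
$$

Its matrix is

$$
A=M\otimes S+S\otimes M+2I\otimes I+\kappa(I\otimes M+M\otimes I).\tag{2.4}
$$

The method of [10] corresponds to $V=\mathcal P_N\cap\mathring H^2$, where $\mathcal P_N$ denotes the polynomials of degree at most $N$. In that case $n=N-1$.

We call a field $\boldsymbol u$ *admissible* if it is smooth on $\bar\Omega$, divergence-free, and satisfies both boundary conditions in (1.1). Every admissible field solves (1.1) for a smooth divergence-free source. Our lower bounds concern the best approximation error

$$
\mathcal E_2(\boldsymbol u,V)=\min_{\boldsymbol v\in X_2(V)}\|\nabla\times(\boldsymbol u-\boldsymbol v)\|,
$$

so they apply to (2.3) for every $\kappa$.

The *block size* $b(V)$ is the least $b$ for which $V=\bigoplus_\alpha V_\alpha$, with $\dim V_\alpha\le b$ and

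$$
(v,w)=(v',w')=(v'',w'')=0\qquad\text{for }v\in V_\alpha,\ w\in V_\beta,\ \alpha\ne\beta.\tag{2.5}
$$

It measures exactly how far a one-dimensional transform can decouple the system.

**Proposition 2.1.** *For any fixed $\kappa\in\mathbb R$, the following are equivalent.*

1. *$b(V)\le b$.*
2. *For some orthogonal $E$, the matrices $E^\intercal ME$ and $E^\intercal SE$ are block diagonal, with the same blocks of order at most $b$.*
3. *For some invertible real $P$ and $Q$, the matrix $(P\otimes I)A(Q\otimes I)$ is block upper triangular with respect to a partition of the first Kronecker index into consecutive groups of size at most $b$.*

*Proof.* If (1) holds, choose in each $V_\alpha$ a basis orthonormal for $(v',w')$. This gives (2). Taking $P=E^\intercal$ and $Q=E$ then gives (3).

Assume (3). If $I,M,S$ are linearly dependent, then $M$ and $S$ commute, so $b(V)=1$. Otherwise, the $(i,j)$ block of the transformed matrix is

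$$
(PMQ)_{ij}(S+\kappa I)+(PQ)_{ij}(2I+\kappa M)+(PSQ)_{ij}M,
$$

and it vanishes only if its three coefficients vanish. Hence $PMQ$, $PQ$ and $PSQ$ are block upper triangular. So are $Q^{-1}MQ=(PQ)^{-1}PMQ$ and $Q^{-1}SQ$.

Let $F_\alpha$ be the span of the columns of $Q$ in the first $\alpha$ groups. It is invariant under $M$ and $S$. Since these matrices are symmetric, the mutually orthogonal spaces $F_\alpha\cap F_{\alpha-1}^\perp$ are invariant too. The corresponding subspaces of $V$ satisfy (2.5). ∎

In particular, $b(V)=1$ whenever $(P\otimes P')A(Q\otimes Q')$ is diagonal or upper triangular for invertible real $P,P',Q,Q'$. This covers full diagonalisation, diagonalisation in one direction, and triangular reductions of Schur type. Conversely, under (2), the transform $E\otimes E$ splits (2.3) into independent systems of order at most $b^2$.

### 2.3. Lower bounds for the error

We first reduce the problem to one dimension.

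**Lemma 2.2.** *Let $\varphi=\sum_jh_j(x_1)\tilde h_j(x_2)$ be a finite sum with $h_j,\tilde h_j\in\mathring H^2$ and linearly independent $\tilde h_j$. Then*

$$
\max_j\delta(h_j,V)\le C\,\mathcal E_2(\nabla\times\varphi,V),
$$

*where $C$ depends only on the $\tilde h_j$. If all $h_j,\tilde h_j$ lie in $\mathcal D$, then $\nabla\times\varphi$ is admissible.*

*Proof.* Choose $\chi\in V\otimes V$ with $\|\Delta(\varphi-\chi)\|=\mathcal E_2(\nabla\times\varphi,V)$. A double sine expansion gives $\|\partial_1^2(\varphi-\chi)\|\le\|\Delta(\varphi-\chi)\|$. Take $\eta_j\in L^2(\Lambda)$ with $(\tilde h_i,\eta_j)=\delta_{ij}$. Then $v_j=\int_\Lambda\chi(\cdot,x_2)\eta_j(x_2)\,\mathrm dx_2$ belongs to $V$, and

$$
\|T(h_j-v_j)\|\le\|\eta_j\|\,\|\partial_1^2(\varphi-\chi)\|.
$$

For the last assertion, note that $\varphi=\Delta\varphi=0$ on $\partial\Omega$. ∎

The next lemma is a discrete form of the covering argument in Cartan's lemma [2].

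**Lemma 2.3.** *Let at most $n$ real numbers be given, with multiplicity. There is a set $\mathcal K$ of at least $n$ odd integers in $(6n,12n)$ such that, for each $k\in\mathcal K$ and each $m$, the $m$-th nearest of the given numbers is at distance at least $m$ from $k$.*

*Proof.* If an odd $k\in(6n,12n)$ fails, then some interval $(k-m_k,k+m_k)$, with an integer $m_k\ge1$, contains at least $m_k$ of the numbers. Choose a minimal subfamily of these intervals with the same union. No point lies in three of its members, so $\sum m_k\le2n$ over the subfamily. Each member contains at most $m_k$ odd integers. Thus at most $2n$ of the $3n$ odd integers in $(6n,12n)$ fail. ∎

We now come to the main estimate. In each block, the approximations of $h,Th,\dots,T^bh$ must satisfy a linear relation. This confines the block, up to a residual, to the roots of a polynomial in $T$. The residuals of different blocks are orthogonal, so they cannot cancel.

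**Lemma 2.4.** *Let $\dim V=n$ and $b=b(V)$. Suppose that $h,Th,\dots,T^bh\in\mathring H^2$, and put $\delta_l=\delta(T^lh,V)$. Then*

$$
\sqrt n\min_{\substack{6n<k<12n\\ k\text{ odd}}}\mu_k|\hat h(k)|\le3\,\frac{(25n)^b}{b!}\sum_{l=0}^{b-1}\mu_{6n}^{-l}(\delta_l+\delta_{l+1}).\tag{2.6}
$$

*Proof.* **Step 1: orthogonal residuals.** Choose $y_l\in V$ with $\|T(T^lh-y_l)\|=\delta_l$, and write $y_l=\sum_\alpha y_{l,\alpha}$ with $y_{l,\alpha}\in V_\alpha$. For $l<b$, set

$$
e_{l,\alpha}=Ty_{l,\alpha}-y_{l+1,\alpha}.
$$

Since $(Tv,w)=(v',w')$ on $\mathring H^2$, condition (2.5) says that the spaces $V_\alpha+TV_\alpha$ are mutually orthogonal in $L^2$. Therefore

$$
\Big(\sum_\alpha\|e_{l,\alpha}\|^2\Big)^{1/2}=\|Ty_l-y_{l+1}\|\le\delta_l+\delta_{l+1}.\tag{2.7}
$$

**Step 2: one polynomial for each block.** From now on, consider only those $\alpha$ with $y_{0,\alpha}\ne0$. Let $d_\alpha=\dim V_\alpha$. There is a nontrivial relation $\sum_{j=0}^{d_\alpha}a_jy_{j,\alpha}=0$, and the polynomial $p_\alpha(z)=\sum_ja_jz^j$ has degree between $1$ and $d_\alpha$. The definition of $e_{l,\alpha}$ gives

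$$
\hat y_{j,\alpha}(k)=\mu_k^j\,\hat y_{0,\alpha}(k)-\sum_{l<j}\mu_k^{j-1-l}\,\hat e_{l,\alpha}(k).
$$

Inserting this into the relation, we obtain

$$
p_\alpha(\mu_k)\,\mu_k\hat y_{0,\alpha}(k)=\sum_{l=0}^{b-1}\mu_k^{-l}\,\hat e_{l,\alpha}(k)\sum_{j>l}a_j\mu_k^j.\tag{2.8}
$$

To each complex root $z$ of each $p_\alpha$, assign the number $t=(2/\pi)|z|^{1/2}$. There are at most $\sum d_\alpha\le n$ such numbers. Let $\mathcal K$ be the set given for them by Lemma 2.3. For $k\in\mathcal K$, factoring $p_\alpha$ yields

$$
w_\alpha(k):=\frac{\sum_j|a_j|\mu_k^j}{|p_\alpha(\mu_k)|}\le\prod_z\frac{\mu_k+|z|}{\big|\mu_k-|z|\big|}=\prod_t\frac{k^2+t^2}{|k^2-t^2|}\le\prod_t\Big(1+\frac{2k}{|k-t|}\Big),
$$

where the products run over the roots of $p_\alpha$.

**Step 3: summation over the blocks.** Fix $k\in\mathcal K$, and rank all the numbers $t$ by their distance from $k$, breaking ties arbitrarily. The number of rank $m\le n$ contributes a factor at most $1+24n/m\le25n/m$.

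Suppose that the roots of $p_\alpha$ have ranks $m_1<\dots<m_\sigma$. Since $m_i\ge i$ and $\sigma\le b\le n$,

$$
w_\alpha(k)\le\frac{(25n)^\sigma}{m_1\,\sigma!}\le\frac{\Gamma}{m_1},\qquad\Gamma:=\frac{(25n)^b}{b!}.
$$

Different blocks have different values of $m_1$. Hence $\sum_\alpha w_\alpha(k)^2\le\pi^2\Gamma^2/6\le4\Gamma^2$. By (2.8) and the Cauchy–Schwarz inequality,

$$
\mu_k|\hat y_0(k)|\le2\Gamma\sum_{l=0}^{b-1}\mu_{6n}^{-l}\Big(\sum_\alpha\hat e_{l,\alpha}(k)^2\Big)^{1/2}.
$$

Take the $\ell^2$-norm over $k\in\mathcal K$, and use Parseval's identity, (2.7) and $\|T(h-y_0)\|=\delta_0$. This gives

$$
\Big(\sum_{k\in\mathcal K}\mu_k^2\hat h(k)^2\Big)^{1/2}\le\delta_0+2\Gamma\sum_{l=0}^{b-1}\mu_{6n}^{-l}(\delta_l+\delta_{l+1}).
$$

As $|\mathcal K|\ge n$ and $\Gamma\ge1$, estimate (2.6) follows. ∎

**Theorem 2.5 (order barrier).** *For $b\ge1$, define the admissible polynomial field*

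$$
\boldsymbol u_b=\nabla\times\sum_{j=2}^{b+2}g_j(x_1)g_j(x_2).
$$

*There is $c_b>0$, depending only on $b$, such that every $n$-dimensional $V\subset\mathring H^2$ with $b(V)\le b$ satisfies*

$$
\mathcal E_2(\boldsymbol u_b,V)\ge c_b\,n^{-3b-5/2}.
$$

*Proof.* Put $\beta=b(V)$, and apply Lemma 2.4 to $h=g_{\beta+2}$, for which $T^lh=g_{\beta+2-l}$. By (2.2) and $6\pi<25$, the left side of (2.6) is at least $2\sqrt n\,(25n)^{-2\beta-3}$. The sum on the right is at most $4\max_l\delta_l$. Thus

$$
\max_{2\le j\le\beta+2}\delta(g_j,V)\ge\frac{\beta!}{30}(25n)^{-3\beta-5/2}\ge\frac1{30}(25n)^{-3b-5/2}.
$$

Lemma 2.2 now gives the result. ∎

The explicit dependence of (2.6) on $b$ also lets us treat growing blocks.

**Theorem 2.6.** *Let $V_i\subset\mathring H^2$ have dimensions $n_i\to\infty$. Suppose that*

$$
\limsup_{i\to\infty}\mathcal E_2(\boldsymbol u,V_i)^{1/n_i}<1
$$

*for every admissible $\boldsymbol u$ that is analytic near $\bar\Omega$. Then $\liminf_{i\to\infty}b(V_i)/n_i>0$.*

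*Proof.* Let $\mathcal B$ be the Banach space of functions $h=\sum_{j\ge0}a_j\cos(j\pi x)$ in $\mathcal D$ with finite norm $\|h\|_{\mathcal B}=\sum_j\mathrm e^j|a_j|$. Its elements are analytic near $\bar\Lambda$. Lemma 2.2, applied to $h(x_1)g_2(x_2)$, shows that the closed sets

$$
\{h\in\mathcal B:\delta(h,V_i)\le L\mathrm e^{-n_i/L}\text{ for all }i\},\qquad L=1,2,\dots,
$$

cover $\mathcal B$. By Baire's theorem, one of them has an interior point. Since each $\delta(\cdot,V_i)$ is a seminorm, there are $C,\gamma>0$ such that

$$
\delta(h,V_i)\le C\mathrm e^{-\gamma n_i}\|h\|_{\mathcal B}\qquad\text{for all }h\in\mathcal B\text{ and all }i.\tag{2.9}
$$

Let $\omega_m(x)=\cos^{2m}(\pi x/2)$. For $m\ge1$, we have $\omega_m\in\mathring H^2$ and $T\omega_m=\mu_1\big(4m^2\omega_m-2m(2m-1)\omega_{m-1}\big)$. Hence

$$
(k^2-4m^2)\,\hat\omega_m(k)=-2m(2m-1)\,\hat\omega_{m-1}(k).
$$

Starting from $\hat\omega_0(k)=4/(k\pi)$ for odd $k$, we find

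$$
\mu_k|\hat\omega_m(k)|\ge\pi\,(2m)!\,k^{1-2m}\qquad\text{for odd }k>2m.\tag{2.10}
$$

Now write $n=n_i$, $b=b(V_i)$ and $m=b+2$, so that $2m\le6n$. For $l\le b$, the function $T^l\omega_m$ vanishes to order at least four at $\pm1$, and so lies in $\mathcal B$. Since $\omega_m$ is a convex combination of the functions $\cos(j\pi x)$, $0\le j\le m$, we have $\|T^l\omega_m\|_{\mathcal B}\le\mathrm e^m\mu_{6n}^l$. Insert (2.9) and (2.10) into (2.6) with $h=\omega_m$, and use $j!\ge(j/\mathrm e)^j$. This gives

$$
\mathrm e^{\gamma n}\le Cn^6\,\mathrm e^b\,\frac{(25n)^b(12n)^{2b}}{b!\,(2b)!}\le Cn^6\Big(\frac{37n}{b}\Big)^{3b}.
$$

Thus $\gamma\le3(b/n)\log(37n/b)+o(1)$. No subsequence of $b/n$ can therefore tend to zero. ∎

### 2.4. Spaces that attain the barrier

By (2.1), the high sine coefficients of $h\in\mathcal D$ behave, for each parity of $k$, like $k^{-5}$ times a smooth function of $k^{-2}$. We approximate that function by piecewise polynomials.

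Fix integers $q,b\ge1$. Divide the integers $k>q$ into the cells

$$
B_i^\pm=\{k>q:(-1)^k=\pm1,\ (i-1)q^{-3}<k^{-2}\le iq^{-3}\},\qquad1\le i\le q,
$$

and define

$$
V_B=\Big\{\sum_{k\in B}k^{-5}\rho(k^{-2})\,s_k:\rho\in\mathcal P_{b-1}\Big\},\qquad V_{q,b}=\operatorname{span}\{s_1,\dots,s_q\}\oplus\bigoplus_BV_B.\tag{2.11}
$$

These series converge in $\mathring H^2$. Functions with disjoint sets of frequencies satisfy (2.5). Therefore

$$
b(V_{q,b})\le b,\qquad q\le\dim V_{q,b}\le(2b+1)q.
$$

**Lemma 2.7.** *For $h\in\mathcal D$, we have $\delta(h,V_{q,b})\le C_b\,q^{-3b-5/2}\|h\|_{H^{4b+4}}$.*

*Proof.* Applying (2.1) $2b+2$ times gives

$$
\hat h(k)=\sum_{j=2}^{2b+1}\frac{T^jh(-1)-(-1)^kT^jh(1)}{\mu_k^{j+1/2}}+\mu_k^{-2b-2}\,\widehat{T^{2b+2}h}(k).
$$

For $(-1)^k=\pm1$, the sum equals $k^{-5}\rho_\pm(k^{-2})$. Here $\rho_\pm\in\mathcal P_{2b-1}$ has coefficients bounded by $C_b\|h\|_{H^{4b+4}}$.

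Define $v\in V_{q,b}$ as follows. For $k\le q$, take $\hat v(k)=\hat h(k)$. On $B_i^\pm$, drop the last term and replace $\rho_\pm$ by its Taylor polynomial of degree $b-1$ at $(i-1)q^{-3}$. Then

$$
\|T(h-v)\|\le C_b\|h\|_{H^{4b+4}}\Big[q^{-3b}\Big(\sum_{k>q}k^{-6}\Big)^{1/2}+q^{-4b-2}\Big].
$$

Since $4b+2\ge3b+5/2$, the estimate follows. ∎

**Theorem 2.8 (sharpness).** *Let $\kappa>0$, $V=V_{q,b}$ and $n=\dim V$. For every admissible solution $\boldsymbol u$,*

$$
\|\boldsymbol u-\boldsymbol u_V\|_{H(\mathrm{curl};\Omega)}\le C_{b,\kappa}\,n^{-3b-5/2}\|\boldsymbol u\|_{H^{4b+6}(\Omega)}.
$$

*Proof.* Combine Lemma 2.7, Céa's lemma and the tensor-product estimate of Lemma A.1, which is proved in Appendix A. ∎

### 2.5. Optimality of the auxiliary problem

The preconditioner $\tilde A$ of [10] is obtained from (2.4) by replacing $S$ with $M^{-1}$. This makes sense for every $V$. Let $T_Vv$ be the $L^2$-projection of $Tv$ onto $V$, and put $R=S-M^{-1}$. If $v=\sum c_i\psi_i$, then $T_Vv$ has the coefficient vector $M^{-1}c$. Consequently,

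$$
c^\intercal M^{-1}c=\|T_Vv\|^2,\qquad c^\intercal Rc=\|Tv-T_Vv\|^2.\tag{2.12}
$$

Let $r=\operatorname{rank}R$. Both terms of $A-\tilde A=R\otimes M+M\otimes R$ are positive semidefinite, so

$$
\ker(A-\tilde A)=\ker R\otimes\ker R,\qquad\dim\ker(A-\tilde A)=(n-r)^2.\tag{2.13}
$$

When $\tilde A$ is invertible, as it is for $\kappa\ge0$, this kernel is the eigenspace of $\tilde A^{-1}A$ for the eigenvalue $1$. For polynomials its dimension is $(n-2)^2$ [10, Theorem 2.8].

Let $h_\pm\in\mathcal D$ be the quintic polynomials with $T^2h_\pm=(1\mp x)/2$, and define the admissible field

$$
\boldsymbol u_*=\nabla\times\big(h_+(x_1)h_+(x_2)+h_-(x_1)h_-(x_2)\big).
$$

**Theorem 2.9.** *Let $V\subset\mathring H^2$ have dimension $n\ge2$. If $\dim\ker(A-\tilde A)>(n-2)^2$, then*

$$
\mathcal E_2(\boldsymbol u_*,V)\ge c\,n^{-5/2}
$$

*with an absolute constant $c>0$.*

*Proof.* By (2.13), $r\le1$. By (2.12), there are then $\zeta\in L^2(\Lambda)$ and a linear functional $\ell$ such that $Tw=T_Vw+\ell(w)\zeta$ for all $w\in V$.

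Suppose that $\mu_k$ is not an eigenvalue of $T_V$. Taking the $k$-th sine coefficient of this identity, with $w=(\mu_k-T_V)^{-1}v$, gives

$$
\hat v(k)=\hat\zeta(k)\,\ell\big((\mu_k-T_V)^{-1}v\big)=\frac{\hat\zeta(k)\,p_v(\mu_k)}{\det(\mu_k-T_V)}.\tag{2.14}
$$

By Cramer's rule, $p_v$ is a real polynomial of degree at most $n-1$ that does not depend on $k$.

Let $v_\pm\in V$ attain $\delta(h_\pm,V)$, and put $p=p_{v_+}p_{v_-}$. By (2.1),

$$
\hat h_+(k)=\mu_k^{-5/2},\qquad\hat h_-(k)=(-1)^{k+1}\mu_k^{-5/2}.
$$

Call $k$ *wrong* if $(-1)^{k+1}\hat v_+(k)\hat v_-(k)\le0$. At a wrong index, $\hat v_\pm(k)\hat h_\pm(k)\le0$ for at least one choice of sign. For that sign, $|\hat v_\pm(k)-\hat h_\pm(k)|\ge\mu_k^{-5/2}$.

Consider the pairs $\{2i-1,2i\}$, $1\le i\le4n$. At most $n$ of them contain a $k$ for which $\mu_k$ is an eigenvalue of $T_V$. If any other pair contains no wrong index, then (2.14) gives $p(\mu_{2i-1})>0>p(\mu_{2i})$. This can happen for at most $2n-2$ pairs. Hence at least $n$ indices $k\le8n$ are wrong, and

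$$
\delta(h_+,V)^2+\delta(h_-,V)^2\ge n\,\mu_{8n}^{-3}.
$$

Lemma 2.2 completes the proof. ∎

Although the unit eigenspace cannot be enlarged at high order, a change of space can move all the other eigenvalues close to $1$. This also shows that exact decoupling is essential in Theorem 2.5.

**Proposition 2.10.** *For $b\ge1$ and $q\ge3$, there is a space $V$ with $q\le\dim V\le C_bq$ for which the estimates of Lemma 2.7 and Theorem 2.8 hold, and for which the spectrum of $\tilde A^{-1}A$ lies in $[1,\,1+q^{-2}\log^2q]$ for every $\kappa\ge0$.*

*Proof.* Remove all $k>q^{2b+1}$ from the cells. This adds only $O(q^{-5b-5/2})$ to the bracket in the proof of Lemma 2.7. Put $\theta=q^{-1}\log q$, and subdivide the cells wherever $\mu_k$ crosses a power of $1+\theta$. There are at most $C_bq$ new cells. Define $V$ by (2.11) with these cells. Subdividing only enlarges the space, so both error estimates remain valid.

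Regard each $k\le q$ as a cell too, and let $\mu_B=\min_{k\in B}\mu_k$. For $v=\sum_Bv_B$, we have $T_Vv_B\in V_B$ and $(T_Vv_B,v_B)\ge\mu_B\|v_B\|^2$. Thus

$$
\|Tv-T_Vv\|^2\le\sum_B\|(T-\mu_B)v_B\|^2\le\theta^2\sum_B\mu_B^2\|v_B\|^2\le\theta^2\|T_Vv\|^2.
$$

By (2.12), $0\le R\le\theta^2M^{-1}$. Hence $\tilde A\le A\le(1+\theta^2)\tilde A$. ∎

## 3. The barrier for the three-dimensional curl-curl equation

Let $X_3(V)$ consist of the divergence-free fields in

$$
(V\otimes W\otimes W)\times(W\otimes V\otimes W)\times(W\otimes W\otimes V).
$$

Define the scheme and the error $\mathcal E_3$ as in Section 2. For polynomials, this is the space of [10, Section 3].

Expand the component $v_i$ in the $\psi$'s in direction $i$ and in the $\phi$'s in the other two directions. Call the coefficient array $a^i$, and set it to zero when its $i$-th index is $0$. The divergence constraint is $a^1+a^2+a^3=0$. Integration by parts gives $(\partial_iv_j,\partial_jv_i)=(\partial_iv_i,\partial_jv_j)$, so $\|\nabla\times\boldsymbol v\|=\|\nabla\boldsymbol v\|$ on $X_3(V)$.

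It follows that the modes with one zero index decouple into three face systems, each with matrix (2.4). On the interior modes, the quadratic form of the scheme is

$$
\sum_{i=1}^3\langle a^i,K_ia^i\rangle,\qquad K_i=I+M_i(S_j+S_l+\kappa I),\quad\{i,j,l\}=\{1,2,3\}.\tag{3.1}
$$

A subscript on $M$, $S$ or $R$ indicates the index on which the matrix acts. Eliminating $a^1$ gives the interior matrix

$$
A_3=\begin{bmatrix}K_1+K_2&K_1\\K_1&K_1+K_3\end{bmatrix}.
$$

Let $\tilde A_3$ be obtained from it by replacing $S$ with $M^{-1}$.

**Proposition 3.1.** *If $b(V)\le b$, a transform $E\otimes E\otimes E$ splits $A_3$ into independent systems of order at most $2b^3$. Conversely, suppose that invertible real $P$ and $Q$, acting on the first index, make all four blocks of $A_3$ block upper triangular for one partition of that index into consecutive groups of size at most $b$. Then $b(V)\le b$.*

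*Proof.* The first assertion follows from Proposition 2.1(2) and (3.1).

For the second, the transform makes both $K_1$ and $K_2$ block upper triangular. We may assume that $S$ is not a multiple of $I$, since otherwise $b(V)=1$. Then $I$ and $S_2+S_3+\kappa I$ are linearly independent, so $K_1$ shows that $PQ$ and $PMQ$ are block upper triangular. The formula $K_2=S_1M_2+I+M_2(S_3+\kappa I)$ now shows the same for $PSQ$. We conclude as in Proposition 2.1. ∎

**Theorem 3.2.** *Extend $\boldsymbol u_b$ and $\boldsymbol u_*$ to the cube as fields independent of $x_3$, with third component zero.*

1. *Theorems 2.5, 2.6 and 2.8 hold on the cube, with $X_3$ and $\mathcal E_3$ in place of $X_2$ and $\mathcal E_2$.*
2. *We have $\dim\ker(A_3-\tilde A_3)=2(n-r)^3$. If $n\ge2$ and this dimension exceeds $2(n-2)^3$, then $\mathcal E_3(\boldsymbol u_*,V)\ge c\,n^{-5/2}$.*

*Proof.* The extension of an admissible planar field $\boldsymbol u$ is admissible. Indeed, its curl is parallel to the $x_3$-axis and vanishes on the four lateral faces.

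If $\boldsymbol v\in X_3(V)$, the average of $(v_1,v_2)$ over $x_3$ is divergence-free, because $v_3=0$ at $x_3=\pm1$. This average therefore lies in $X_2(V)$. Its curl is the average of the third component of $\nabla\times\boldsymbol v$. By the Cauchy–Schwarz inequality,

$$
\mathcal E_3(\boldsymbol u,V)\ge\sqrt2\,\mathcal E_2(\boldsymbol u,V).\tag{3.2}
$$

This transfers Theorems 2.5 and 2.6. The proof of Theorem 2.8 is unchanged, since Lemma A.1 covers $d=3$.

The quadratic form of $A_3-\tilde A_3$ is $\sum_i\langle a^i,M_i(R_j+R_l)a^i\rangle$. It vanishes exactly when $R_ja^i=0$ for all $j\ne i$. In that case, $R_ia^i=-R_ia^j-R_ia^l=0$ as well. The kernel thus consists of the triples in $(\ker R)^{\otimes3}$ with sum zero, and has dimension $2(n-r)^3$. If this exceeds $2(n-2)^3$, then $r\le1$, and Theorem 2.9 and (3.2) apply. ∎

## 4. Representative examples

The examples below are analytical.

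**Example 1 (Polynomials).** Let $V=\mathcal P_N\cap\mathring H^2$. Separating even and odd functions gives $b(V)\le\lceil n/2\rceil$. On the other hand, $\boldsymbol u_b\in X_2(V)$ whenever $2b+4\le N$, so Theorem 2.5 forces $2b(V)+4>N$. Hence

$$
n/2-1\le b(V)\le\lceil n/2\rceil.
$$

No one-dimensional change of basis decouples the system of [10] substantially further than parity does.

**Example 2 (Sine series).** For $V=\operatorname{span}\{s_1,\dots,s_n\}$, we have $b(V)=1$ and $r=0$. Three applications of (2.1) give $\delta(h,V)\le Cn^{-5/2}\|h\|_{H^6}$ on $\mathcal D$. By Lemma A.1, all admissible fields are approximated with order $5/2$. The exponent in Theorem 2.9 is therefore sharp.

**Example 3 (A diagonal scheme of order $11/2$).** For $b=1$, the space (2.11) has a basis of at most $3q$ functions. These are $s_1,\dots,s_q$ and the sums $\sum_{k\in B}k^{-5}s_k$ over the nonempty cells. In this basis, the two-dimensional Galerkin matrix is diagonal for every $\kappa$. For $\kappa>0$, the scheme has order $11/2$ on all admissible solutions, three orders more than the sine series. No fully diagonalizable scheme of the form (2.3) has a higher order on $\boldsymbol u_1$, which is built from

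$$
g_2=\frac{(1-x^2)(5-x^2)}{24},\qquad g_3=\frac{(1-x^2)(61-14x^2+x^4)}{720}.
$$

The trial space of [10] contains this solution for $N\ge6$.

**Example 4 (The no-slip condition).** If $V\subset H_0^2(\Lambda)$, the fields in $X_2(V)$ vanish on $\partial\Omega$. Then (2.3) is the divergence-free Galerkin scheme for

$$
-\Delta\boldsymbol u+\kappa\boldsymbol u+\nabla p=\boldsymbol f,\qquad\nabla\cdot\boldsymbol u=0,\qquad\boldsymbol u|_{\partial\Omega}=0.
$$

Its polynomial version is used for the velocity in [9]. For $\kappa=0$, it is the Galerkin scheme for the clamped plate. In this case the error has a lower bound that does not depend on $n$.

**Theorem 4.1.** *For each $b\ge1$, there are a constant $c_b>0$ and a divergence-free polynomial field $\boldsymbol u$, vanishing on the boundary of the square, such that $\mathcal E_2(\boldsymbol u,V)\ge c_b$ for every finite-dimensional $V\subset H_0^2(\Lambda)$ with $b(V)\le b$.*

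*Proof.* We claim that for each $\eta>0$ there is $C$ such that all linearly dependent $y_0,\dots,y_b\in H_0^2(\Lambda)$ satisfy

$$
\|y_0\|^2\le C\sum_{l=0}^{b-1}\|Ty_l-y_{l+1}\|^2+\eta\sum_{l=0}^b\|y_l\|^2.\tag{4.1}
$$

Otherwise, there is a sequence of such families with $\sum_l\|y_l\|^2=1$, $\|y_0\|^2>\eta$ and $Ty_l-y_{l+1}\to0$ in $L^2$. Each family satisfies $\sum_la_ly_l=0$ for a unit vector $a$. Along a subsequence, $a$ converges and $y_b$ converges weakly in $L^2$, while $y_0,\dots,y_{b-1}$ converge weakly in $H_0^2$ and strongly in $L^2$. The limits satisfy

$$
y_0\ne0,\qquad y_{l+1}=-y_l''\quad(l<b),\qquad\sum_la_ly_l=0,\qquad|a|=1.
$$

Because $y_l\in H_0^2$ for $l<b$, these identities remain true on $\mathbb R$ after extension by zero. The Fourier transform of $y_0$ is then annihilated by the nonzero polynomial $\sum_la_l\xi^{2l}$. So $y_0=0$, a contradiction.

Now let $b(V)\le b$, and let $y_0,\dots,y_b\in V$ be arbitrary. Their components in each $V_\alpha$ are linearly dependent. Summing (4.1) over $\alpha$, and using the orthogonality of the spaces $V_\alpha+TV_\alpha$, shows that (4.1) holds for $y_0,\dots,y_b$ with the same $C$.

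Take $h=(1-x^2)^{2b+2}$. The functions $T^lh$, $0\le l\le b$, lie in $H_0^2$ and have distinct degrees. Choose $\eta$ so that $\eta\sum_l\|T^lh\|^2<\|h\|^2$. If $\max_l\delta(T^lh,V)$ tended to zero along a sequence of such spaces, then (4.1) would hold in the limit for $y_l=T^lh$. This contradicts the choice of $\eta$. Lemma 2.2 now proves the theorem for

$$
\boldsymbol u=\nabla\times\sum_{l=0}^b(T^lh)(x_1)\,(T^lh)(x_2).\qquad∎
$$

## 5. Concluding remarks

We have shown that exact diagonalisation and spectral accuracy are incompatible for the tensor-product divergence-free Galerkin schemes (2.3) and their three-dimensional counterparts. Full diagonalisation allows order $11/2$ and no more, and each additional mode per block allows exactly three more orders. The rank-two defect found in [10] is the smallest that a spectrally accurate space can have.

These results restrict the structure of the Galerkin matrix. They are not lower bounds on arithmetic cost, and they leave room for preconditioned iterations and low-rank corrections. They do not apply to schemes with a modified bilinear form, such as the auxiliary problem used on its own. Nor do they apply to the mixed method of [6] or to data-dependent boundary corrections [8]. The upper bounds assume that the solution is smooth up to the boundary, and the spaces (2.11) serve here only to prove sharpness; we have not tested them numerically. It would be interesting to know whether a similar barrier holds for uniformly stable Petrov–Galerkin schemes.

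## Appendix A. A tensor-product approximation lemma

**Lemma A.1.** *Let $d\in\{2,3\}$ and let $m\ge2$ be an integer. Suppose that $\delta(h,V)\le\varepsilon\|h\|_{H^m}$ for all $h\in\mathcal D$. Then, for every admissible $\boldsymbol u$, there is $\boldsymbol v\in X_d(V)$ with*

$$
\|\boldsymbol u-\boldsymbol v\|_{H^1(\Omega)}\le C_m\,\varepsilon\,\|\boldsymbol u\|_{H^{m+2}(\Omega)}.
$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathring H^2$ onto $V$ for the inner product $(Tv,Tw)$. Each $w\in H^1(\Lambda)$ can be written uniquely as $w=\bar w+h'$, with a constant $\bar w$ and $h\in\mathring H^2$. Put $\Sigma w=\bar w+(\Pi h)'\in W$.

The operators $\Pi$ and $\Sigma$ are bounded on $\mathring H^2$ and $H^1$, respectively, by absolute constants. They satisfy $(\Pi h)'=\Sigma h'$. If $w$ is smooth and $w'(\pm1)=0$, then the corresponding $h$ lies in $\mathcal D$. Hence, for $h\in\mathcal D$ and for such $w$,

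$$
\|h-\Pi h\|_{H^2}\le C\varepsilon\|h\|_{H^m},\qquad\|w-\Sigma w\|_{H^1}\le C\varepsilon\|w\|_{H^{m-1}}.\tag{A.1}
$$

On the faces $x_i=\pm1$, the boundary conditions give $u_i=0$ and $\partial_iu_j=\partial_ju_i=0$ for $j\ne i$. The divergence constraint then gives

$$
\partial_i^2u_i=-\sum_{j\ne i}\partial_j\partial_iu_j=0\qquad\text{on }x_i=\pm1.
$$

So the first estimate in (A.1) applies to $u_i$ in the variable $x_i$, and the second applies in each other variable. Both remain applicable after differentiation in the remaining variables.

Define $v_i$ by applying to $u_i$ the operator $\Pi$ in $x_i$ and the operator $\Sigma$ in the other variables. Then $\nabla\cdot\boldsymbol v=\Sigma^{\otimes d}(\nabla\cdot\boldsymbol u)=0$, so $\boldsymbol v\in X_d(V)$. For $d=3$,

$$
u_1-v_1=(I-\Pi_1)u_1+\Pi_1(I-\Sigma_2)u_1+\Pi_1\Sigma_2(I-\Sigma_3)u_1.
$$

Estimate each term in the Hilbert tensor product $\mathring H^2\otimes H^1\otimes H^1$, whose norm dominates that of $H^1(\Omega)$. The leading factors $\Pi_1$ and $\Sigma_2$ are bounded there. By (A.1), each term is at most $C_m\varepsilon\|u_1\|_{H^{m+2}(\Omega)}$. The other components follow by permuting the variables. For $d=2$, the last term is absent. ∎
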